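\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Lik}{\mathcal{L}_n}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\pa}{\mathsf{a}}
\newcommand{\pb}{\mathsf{b}}

\title{Concurrent time series: the minimax rate of the estimation risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In Garnier's model of competing time series, $d$ products share a market of size at most $B$, and their sales are Poisson variables driven by an unknown weight function. From $n$ observations, the known bound on the excess absolute-error risk has order $dB/\sqrt n$. This article determines the minimax rate. For selection among $M$ weight functions with confidence $1-\delta$, and with $L=\log(5M/\delta)\le n$, it is
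\[
\frac Ln\sqrt{B+\min(d,B)\,\log\big(e+\min(B,n/L)\big)},
\]
up to constants that depend only on the contraction coefficient. The rate is reached by minimizing a weighted sum of the absolute loss and the Poisson loss, whereas each of these losses used alone can leave an excess risk of order $1/\sqrt n$. The contraction condition is also relaxed by a factor $3$, and the new threshold is exact.
\end{abstract}

\section{Introduction}

Similar products on a marketplace take sales from one another. Garnier \cite{G} describes this with a Poisson autoregression: each product receives a weight, computed from its last market share and from covariates, and demand is split according to the weights. The weight function $\phi^*$ is estimated within a class $S$ by minimizing the empirical absolute error. His main theorem bounds the excess risk $R(\widehat\phi)-R(\phi^*)$ by a quantity with leading term of order
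\[
dB\sqrt{\log(1/\delta)/n},
\]
where $B$ bounds the market size. It requires $3\tau_s\tau<1$, where $\tau$ is the Lipschitz constant of the weights and $\tau_s$ bounds the growth of the market. In the data sets of \cite{G}, $d$ is comparable to $n$ or larger, and the bound then exceeds the total sales.

We study the same excess risk and find its exact order in $n$, $d$, $B$, $\delta$ and the size of $S$, under the weaker condition $\tau_s\tau<1$. The decay is $1/n$, and the factor $dB$ is replaced by a factor of order at most $\sqrt{B\log(e+B)}$, whatever the number of products. The absolute loss is piecewise linear, the data are integers, and $\phi^*$ gives conditional means and not medians. The margin conditions that usually produce fast rates \cite{vE} therefore fail, and we show that both estimators implemented in \cite{G} are slow in the worst case. Adding their two objectives gives an optimal estimator. The square root of a logarithm in the rate is necessary: one product can retain a fluctuation for a logarithmic time and pass it to all the others through the competition.

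Section \ref{sec:Model} recalls the model. Section \ref{sec:Theo} proves the upper bound (Theorem \ref{th:up}). Section \ref{sec:Low} proves the matching lower bound (Theorem \ref{th:low}), then treats the single-loss estimators and the contraction threshold. Section \ref{sec:Imp} discusses tuning and neural networks.

\subsection*{Previous Work}

The closest result is Theorem 1 of \cite{G}. It rests on the inequalities for contracting Markov chains of \cite{DF,ADF}, later extended in \cite{FAD}. These control an empirical risk at the scale $1/\sqrt n$. The statement in \cite{G} has no term for the size of $S$, because an inequality for a fixed function is applied to $\widehat\phi$. Such a term is needed (Remark \ref{rem:size}), so our comparison is made for a class of given size.

Nonparametric and high-dimensional rates for dependent data are known for other criteria. Ziemann and Tu \cite{ZT} treat the square loss under a hypercontractivity condition. For counts, \cite{HRW} considers sparse generalized linear autoregressions, and Huang \cite{H} proves oracle inequalities in Hellinger distance for maximum likelihood over deep networks. These works bound a squared distance to the truth. For the absolute loss this only gives the square root of the rate, and Theorem \ref{th:slow} shows that maximum likelihood does incur this loss. Likelihood and target-loss training are compared for forecasting in \cite{ADSS}.

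Several ideas below are borrowed. Adding a cost to a log-likelihood goes back to Kumar and Becker \cite{KB} in adaptive control, and Hellinger distances are used for second-order bounds on decision costs in \cite{WKS}. The square-root likelihood martingale is classical \cite{vdG}. Absorbing a deviation into a quadratic term is the offset method of \cite{LRS}. Lemma \ref{lem:bounded} uses Marton's conditioning argument \cite{M}, and Lemmas \ref{lem:pos} and \ref{lem:bounded} are relatives of Samson's inequalities \cite{S}. The lower bound uses the testing arguments of Assouad and Le Cam \cite{T}. To our knowledge, the fast rate for this risk, its exact form and the construction that forces the logarithm are new.

\paragraph{Notation.}
The norm $\|\cdot\|$ is the $\ell^1$ norm, and Lipschitz constants on $\N^d$ refer to it. The variable $N_v$ is Poisson with mean $v$, with $p_v(j)=\Pro[N_v=j]$ and $F_v(u)=\Pro[N_v\le u]$. For distributions on a countable set, $\nu f$ is the mean of $f$, $\KL$ is the Kullback--Leibler divergence and $H^2(\nu,\mu)=\sum(\sqrt\nu-\sqrt\mu)^2$. Recall that $H^2\le\KL$ and that the total variation distance is at most $H$.

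\section{Model}
\label{sec:Model}

\subsection{Observations and dynamics}

The sales $X_0,\dots,X_n$ take values in $\N^d$. The market sizes $s(t)>0$ and the covariates $\theta_{i,t}\in\mathbb R^p$ are known and deterministic. A weight function $\phi:\mathbb R^+\times\mathbb R^p\to\mathbb R^+$ defines intensities $\lambda^\phi_t=(\lambda^\phi_{i,t})_{i\le d}$ by
\[
\lambda^\phi_{i,t}(x)=s(t)\,\frac{\phi(x_i/s(t-1),\theta_{i,t})}{1+\sum_{j=1}^d\phi(x_j/s(t-1),\theta_{j,t})}.
\]
The data follow $X_{i,t}=\epsilon_{i,t}\big(\lambda^{\phi^*}_{i,t}(X_{t-1})\big)$, where the $\epsilon_{i,t}$ are independent unit-rate Poisson processes and $\phi^*$ belongs to a known class $S$. We take $X_0$ deterministic. Remark \ref{rem:init} covers an arbitrary initial law.

\subsection{Risks}

The two empirical losses used in \cite{G} are
\begin{align*}
R_n(\phi)&=\frac1n\sum_{t=1}^n\|X_t-\lambda_t^\phi(X_{t-1})\|,\\
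\Lik(\phi)&=\frac1n\sum_{t=1}^n\sum_{i=1}^d\Big(\lambda^\phi_{i,t}(X_{t-1})-X_{i,t}\log\lambda^\phi_{i,t}(X_{t-1})\Big).
\end{align*}
Here $0\log0=0$, and $\Lik(\phi)$ may equal $+\infty$, but $\Lik(\phi^*)$ is almost surely finite. As in \cite{G}, the risk is $R(\phi)=\E R_n(\phi)$, and the quantity to bound is
\[
\Ex(\phi)=R(\phi)-R(\phi^*).
\]

\subsection{Summary of the assumptions}

\begin{enumerate}
\item[(A1)] For all $t$, $s(t)\le B$ and $s(t)\le\tau_s\,s(t-1)$, where $B\ge1$.
\item[(A2)] Every $\phi\in S$ is $\tau$-Lipschitz in its first argument, and $\rho=\tau_s\tau\in(0,1)$.
\item[(A3)] There is a subset $S_0\subset S$ with at most $M$ elements such that, for every $\phi\in S$, some $\phi'\in S_0$ satisfies $e^{-1/(nB)}\phi'\le\phi\le e^{1/(nB)}\phi'$.
\end{enumerate}
A class with at most $M$ elements satisfies (A3). For $\delta\in(0,1)$ we put
\[
K=\frac1{1-\rho},\qquad L=\log\frac{5M}\delta,\qquad D=\min(d,B),\qquad \Lambda=\log\Big(e+\min\Big(B,\frac nL\Big)\Big).
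\]

\section{Estimation Risk bounds on the Two-Loss Estimator}
\label{sec:Theo}

Assumptions (A1)--(A3) hold throughout this section. For $t\le r$, write $P_{t,r}g(x)=\E[g(X_r)\mid X_t=x]$. Facts about Poisson variables are proved in the Appendix.

\subsection{Contraction condition}

\begin{lem}\label{lem:contr}
For $\phi\in S$, the map $\lambda_t^\phi$ is $\rho$-Lipschitz and $\|\lambda_t^\phi\|\le B$. If $g$ is $\ell$-Lipschitz and $r>t$, then
\[
|P_{t,r}g(x)-P_{t,r}g(x')|\le\ell\rho^{r-t-1}\min\big(\rho\|x-x'\|,\,2B\big).
\]
\end{lem}

\begin{proof}
Let $w\in(\mathbb R^+)^d$ and $W=\|w\|$. Column $j$ of the Jacobian of $w\mapsto w/(1+W)$ has norm $(1+2(W-w_j))/(1+W)^2\le1$. This map is thus $1$-Lipschitz, and $\lambda^\phi_t$ has Lipschitz constant at most $\tau s(t)/s(t-1)\le\rho$. Clearly $\|\lambda^\phi_t\|\le s(t)$. Since $\E|\epsilon_{i,t}(u)-\epsilon_{i,t}(v)|=|u-v|$,
\[
|P_{t,t+1}g(x)-P_{t,t+1}g(x')|\le\ell\,\|\lambda^{\phi^*}_{t+1}(x)-\lambda^{\phi^*}_{t+1}(x')\|.
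\]
The last claim follows by iteration.
\end{proof}

Lemma 1 of \cite{G} has $3\tau_s\tau$ in place of $\rho$. Proposition \ref{prop:crit} will show that $\rho<1$ cannot be relaxed further.

\subsection{Deviation inequalities}

In this subsection $f_0,\dots,f_{n-1}$ are bounded $1$-Lipschitz functions on $\N^d$, and $Z=\sum_{t<n}f_t(X_t)$. We need a bound on $\E Z-Z$ that is small when the \emph{observed} values $f_t(X_t)$ are small. Large and small values are handled separately.

\begin{lem}\label{lem:pos}
(a) If $\Pro[A]\ge e^{-L}$, then $\E Z-\E[Z\mid A]\le K(2\sqrt{nBL}+L)$. Consequently $\E Z-Z$ obeys the same bound with probability at least $1-e^{-L}$.

(b) If all $f_t$ are nonnegative, then $\E Z\le2Z+48K^2\sqrt B\,L$ with probability at least $1-e^{-L}$.
\end{lem}

\begin{proof}
(a) The function $U_t=\sum_{r\ge t}P_{t,r}f_r$ is $K$-Lipschitz, and
\[
Z-\E Z=\sum_{t=1}^{n-1}\big(U_t(X_t)-P_{t-1,t}U_t(X_{t-1})\big).
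\]
Lemma \ref{lem:poi}(b), applied conditionally, gives $\log\E e^{u(\E Z-Z)}\le nBK^2u^2$ for $0<u\le1/K$. By Jensen's inequality, $\E Z-\E[Z\mid A]\le nBK^2u+L/u$. Take $u=K^{-1}\min(1,\sqrt{L/(nB)})$. For the consequence, let $A$ be the event where the bound fails.

(b) Put
\[
\beta=\sqrt\rho,\qquad u=\frac{(1-\beta)^2}{6\sqrt B},\qquad q_j=(1-\beta)\beta^j,\qquad a_j=\frac{1+\beta^j}2 .
\]
Then $\sum_jq_j=1$, $a_0=1$ and $a_{j+1}=a_j-q_j/2$. We show by backward induction on $t$ that
\begin{equation}\label{eq:ind}
\E\Big[e^{-u\sum_{r\ge t}f_r(X_r)}\Bigm|X_t\Big]\le\exp\Big(-u\sum_{j=0}^{n-1-t}a_jP_{t,t+j}f_{t+j}(X_t)\Big).
\end{equation}
This is an equality for $t=n-1$. Assume it at $t$. The function $g_j=P_{t,t+j}f_{t+j}$ is nonnegative and $\rho^j$-Lipschitz, and $3(ua_j/q_j)\rho^j\sqrt B\le q_j/2$. With $P=P_{t-1,t}$, H\"older's inequality and Lemma \ref{lem:poi}(c) give
\[
Pe^{-u\sum_ja_jg_j}\le\prod_j\big(Pe^{-ua_jg_j/q_j}\big)^{q_j}\le\exp\Big(-u\sum_ja_j(1-q_j/2)Pg_j\Big).
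\]
Now $a_j(1-q_j/2)\ge a_{j+1}$. Multiplying by $e^{-uf_{t-1}}$ yields \eqref{eq:ind} at $t-1$.

At $t=0$ we get $\E e^{-uZ}\le e^{-u\E Z/2}$. Hence $\E Z\le2Z+2L/u$ with probability at least $1-e^{-L}$. Finally $1-\beta\ge1/(2K)$.
\end{proof}

\begin{lem}\label{lem:bounded}
If $|f_t|\le b$ for all $t$, then with probability at least $1-e^{-L}$,
\[
\E Z-Z\le\frac1b\sum_tf_t(X_t)^2+56K\Lambda bL+3K\sqrt B\,L .
\]
\end{lem}

\begin{proof}
Suppose that the inequality fails on an event $A$ with $\Pro[A]>e^{-L}$, and let $Q=\Pro[\,\cdot\mid A]$. We reach a contradiction by showing that it holds on average under $Q$.

Let $\nu_t$ and $\mu_t$ be the laws of $X_t$ under $Q$ and $\Pro$. Let $k_t$ be the $Q$-mean of the divergence between the conditional laws of $X_t$ given the past, under $Q$ and under $\Pro$. The chain rule gives $\sum_tk_t=\KL(Q\|\Pro)\le L$. Put $m=\lfloor7K\Lambda\rfloor$. Since $m-1\ge5K\Lambda$ and $\rho\le e^{-1/K}$, we have $\rho^{m-1}\le e^{-5\Lambda}$.

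Let $t'=\max(t-m,0)$ and $\pi_t=\nu_{t'}P_{t',t}$. This is the law of $X_t$ for the process that follows $Q$ up to time $t'$ and the true transitions afterwards. Note that $\pi_t=\mu_t$ for $t\le m$. By data processing and the chain rule, $H^2(\nu_t,\pi_t)\le\sum_{t'<r\le t}k_r$, so
\begin{equation}\label{eq:window}
\sum_tH^2(\nu_t,\pi_t)\le mL .
\end{equation}
For any laws $\nu,\pi$ and any $|f|\le b$, the identity $\pi-\nu=(\sqrt\pi-\sqrt\nu)^2+2\sqrt\nu(\sqrt\pi-\sqrt\nu)$ gives
\begin{equation}\label{eq:hel}
\pi f-\nu f\le bH^2(\nu,\pi)+2H(\nu,\pi)\sqrt{\nu f^2}\le\frac{\nu f^2}b+2bH^2(\nu,\pi).
\end{equation}

\emph{Case $B\le n/L$.} Indicator functions are $1$-Lipschitz on $\N^d$. By Lemma \ref{lem:contr}, any two rows of $P_{t-m,t}$ are within total variation distance $2B\rho^{m-1}\le2e^{-4}\le1/16$. Lemma \ref{lem:dob} and the triangle inequality give, for $t>m$,
\[
H(\nu_t,\mu_t)\le H(\nu_t,\pi_t)+\tfrac12H(\nu_{t-m},\mu_{t-m}).
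\]
By Minkowski's inequality and \eqref{eq:window}, $\sum_tH^2(\nu_t,\mu_t)\le4mL$. Then \eqref{eq:hel} gives $\E Z-\E_QZ\le b^{-1}\sum_t\nu_tf_t^2+8bmL$.

\emph{Case $B>n/L$.} By \eqref{eq:window} and \eqref{eq:hel}, $\sum_t(\pi_t-\nu_t)f_t\le b^{-1}\sum_t\nu_tf_t^2+2bmL$. The functions $P_{t-m,t}f_t$ are $\rho^m$-Lipschitz, and $\rho^m\le\min(1,\sqrt{L/n})$. Lemma \ref{lem:pos}(a) therefore gives
\[
\sum_t(\mu_t-\pi_t)f_t=\sum_{t\ge m}(\mu_{t-m}-\nu_{t-m})P_{t-m,t}f_t\le\rho^mK(2\sqrt{nBL}+L)\le3K\sqrt B\,L.
\]
In both cases the inequality holds on average under $Q$.
\end{proof}

\begin{prop}\label{prop:huber}
Let $b>0$ and $\omega_b(y)=\min(y^2/b,|y|)$. With probability at least $1-2e^{-L}$,
\[
\E Z-Z\le\sum_t\omega_b\big(f_t(X_t)\big)+56K\Lambda bL+51K^2\sqrt B\,L .
\]
\end{prop}

\begin{proof}
Write $f_t=f_t^0+f_t^+-f_t^-$, where $f_t^0$ is $f_t$ clipped to $[-b,b]$ and $f_t^\pm=(\pm f_t-b)_+$. All three are $1$-Lipschitz. Let $Z^0,Z^+,Z^-$ be the corresponding sums, so that
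\[
\E Z-Z\le(\E Z^0-Z^0)+(\E Z^+-Z^+)+Z^-.
\]
Apply Lemma \ref{lem:bounded} to $Z^0$ and Lemma \ref{lem:pos}(b) to $Z^+$, and note that $(f_t^0)^2/b+f_t^++f_t^-=\omega_b(f_t)$.
\end{proof}

The memory length $\Lambda$ multiplies only the level $b$, which we are free to choose. This is why only its square root appears in the final bound.

\subsection{Risk Bounds on the Two-Loss Estimator}

For $\kappa>0$, the two-loss estimator is
\[
\widehat\phi_\kappa\in\operatorname*{argmin}_{\phi\in S}\ \big(R_n(\phi)+\kappa\Lik(\phi)\big).
\]

\begin{theorem}\label{th:up}
Assume (A1)--(A3), and let $\kappa_0=205K^2\sqrt B+60\sqrt{KD\Lambda}$. With probability at least $1-\delta$, for all $\kappa\ge\kappa_0$ and all $\phi\in S$,
\begin{equation}\label{eq:main}
\Ex(\phi)\le R_n(\phi)-R_n(\phi^*)+\kappa\big(\Lik(\phi)-\Lik(\phi^*)\big)+\frac{11\kappa L}n .
\end{equation}
In particular,
\[
R(\widehat\phi_{\kappa_0})\le R(\phi^*)+11\Big(205K^2\sqrt B+60\sqrt{KD\Lambda}\Big)\frac{\log(5M/\delta)}n .
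\]
\end{theorem}

\begin{rem}
Since $D\Lambda\le B\log(e+B)$, the bound decays like $1/n$ uniformly in $d$. There is no minimal sample size and no lower bound on the intensities. For an approximate minimizer, \eqref{eq:main} adds only the optimization error. The numerical constants are not optimized.
\end{rem}

\begin{proof}
First fix $\phi\in S$. For $0\le t<n$, define
\begin{align*}
z_t&=\|X_{t+1}-\lambda^\phi_{t+1}(X_t)\|-\|X_{t+1}-\lambda^{\phi^*}_{t+1}(X_t)\|,& e_t(x)&=\E[z_t\mid X_t=x],\\
h_t(x)^2&=\sum_i\Big(\sqrt{\lambda^\phi_{i,t+1}(x)}-\sqrt{\lambda^{\phi^*}_{i,t+1}(x)}\Big)^2,& \mathsf H&=\sum_th_t(X_t)^2 .
\end{align*}
Then $\sum_tz_t=n(R_n(\phi)-R_n(\phi^*))$ and $\sum_t\E e_t(X_t)=n\Ex(\phi)$.

\emph{Size of $e_t$.} By the coupling in the proof of Lemma \ref{lem:contr}, each of the two terms of $e_t$ is $2\rho$-Lipschitz, so $e_t$ is $4$-Lipschitz. The triangle and Cauchy--Schwarz inequalities give
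\begin{equation}\label{eq:z}
|z_t|\le\|\lambda^\phi_{t+1}(X_t)-\lambda^{\phi^*}_{t+1}(X_t)\|\le\min\big(2B,\,2\sqrt B\,h_t(X_t)\big).
\end{equation}
Summing Lemma \ref{lem:abs}(a) over the coordinates gives $|e_t|\le4\sqrt d\,h_t+4\sqrt B\,h_t^2$. Using this when $d\le B$ and \eqref{eq:z} otherwise, we get $|e_t|/4\le\sqrt D\,h_t+\sqrt B\,h_t^2$. As $\omega_b(y)$ increases with $|y|$,
\[
\omega_b(e_t/4)\le\omega_b(2\sqrt D\,h_t)+\omega_b(2\sqrt B\,h_t^2)\le\big(4D/b+2\sqrt B\big)h_t^2 .
\]

\emph{Three deviations.} Apply Proposition \ref{prop:huber} to $f_t=e_t/4$ with $b=\sqrt{D/(14K\Lambda)}$. Then $4D/b=56K\Lambda b\le15\sqrt{KD\Lambda}$. With probability at least $1-2e^{-L}$,
\begin{equation}\label{eq:d1}
n\Ex(\phi)-\sum_te_t(X_t)\le60\sqrt{KD\Lambda}\,(\mathsf H+L)+8\sqrt B\,\mathsf H+204K^2\sqrt B\,L .
\end{equation}
By \eqref{eq:z} and Hoeffding's lemma, $\exp\big((e_t(X_t)-z_t)/\sqrt B-2h_t(X_t)^2\big)$ has conditional mean at most $1$. So, with probability at least $1-e^{-L}$,
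\begin{equation}\label{eq:d2}
\sum_t\big(e_t(X_t)-z_t\big)\le\sqrt B\,(2\mathsf H+L).
\end{equation}
Since $\sum_j\sqrt{p_u(j)p_v(j)}=e^{-(\sqrt u-\sqrt v)^2/2}$, the square root of the one-step likelihood ratio has conditional mean $e^{-h_t(X_t)^2/2}$. Thus $\exp\big(\frac12\mathsf H-\frac n2(\Lik(\phi)-\Lik(\phi^*))\big)$ has mean $1$, and with probability at least $1-e^{-L}$,
\begin{equation}\label{eq:d3}
\mathsf H\le n\big(\Lik(\phi)-\Lik(\phi^*)\big)+2L .
\end{equation}
The right sides of \eqref{eq:d1} and \eqref{eq:d2} add up to at most $\kappa(\mathsf H+L)$. Together with \eqref{eq:d3}, this proves \eqref{eq:main} for the fixed $\phi$, with $3$ in place of $11$.

\emph{Uniformity.} We have $\E\exp(\sum_{t=1}^n\|X_t\|)\le e^{(e-1)nB}$. Hence, with probability at least $1-(4M+1)e^{-L}\ge1-\delta$, inequalities \eqref{eq:d1}--\eqref{eq:d3} hold for every element of $S_0$, and $\sum_{t=1}^n\|X_t\|\le2nB+L$.

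Let $\phi\in S$ and take $\phi'$ from (A3). The intensities of $\phi$ and $\phi'$ vanish together, and otherwise their logarithms differ by at most $2/(nB)$. So $\|\lambda_t^\phi-\lambda_t^{\phi'}\|\le4/n$, and replacing $\phi'$ by $\phi$ changes each of $R$ and $R_n$ by at most $4/n$. Since $L\ge\log5>8/5$, we also have
\begin{equation}\label{eq:net}
n\Lik(\phi')\le n\Lik(\phi)+4+\frac{2(2nB+L)}{nB}\le n\Lik(\phi)+7L .
\end{equation}
The total remainder is at most $(3\kappa L+7\kappa L+8)/n\le11\kappa L/n$.
\end{proof}

\begin{rem}\label{rem:init}
Let $X_0$ be random and independent of the Poisson processes. Given $X_0=x$, the theorem bounds the conditional excess risk $n^{-1}\sum_tP_{0,t}e_t(x)$. By Lemma \ref{lem:contr} and \eqref{eq:z}, this function of $x$ is $4K/n$-Lipschitz and has oscillation at most $12KB/n$, for every $\phi$. The theorem therefore holds for the unconditional risk after adding
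\[
\frac{4K}n\int\min\big(\|X_0-x\|,3B\big)\,P_{X_0}(dx)\le\frac{12KB}n .
\]
No moment condition on $X_0$ is needed.
\end{rem}

\section{Lower bounds on the Estimation Risk}
\label{sec:Low}

In all the examples of this section, $s\equiv B$, so $\tau_s=1$, and $X_0=0$. The covariates $\theta_{i,t}$ are distinct real numbers. We may then choose the \emph{scaled weights} $v_{i,t}(x)=B\phi(x/B,\theta_{i,t})$ freely among nonnegative $\tau$-Lipschitz functions, and the intensities are
\[
\lambda_{i,t}=\frac{Bv_{i,t}}{B+\sum_jv_{j,t}} .
\]
In particular, constant weights realize any intensity vector of norm less than $B$.

\subsection{Minimax lower bound}

\begin{theorem}\label{th:low}
For each $\tau\in(0,1)$ there is $c(\tau)>0$ with the following property. Let $n,d,B\ge1$, $M\ge2$ and $\delta\le1/8$ satisfy $L\le n$. There is a model satisfying (A1) and (A2) with $\rho=\tau$ and $|S|\le M$ such that, for every estimator $\widehat\phi$ with values in $S$, possibly randomized,
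\[
\max_{\phi^*\in S}\ \Pro\Big[R(\widehat\phi)-R(\phi^*)\ge c(\tau)\,\frac Ln\sqrt{B+D\Lambda}\Big]>\delta .
\]
\end{theorem}

\begin{rem}\label{rem:size}
This matches Theorem \ref{th:up} simultaneously in $n,d,B,M$ and $\delta$. With $d=B=1$, $\delta=1/8$ and $\log M$ proportional to $n$, the excess risk stays bounded away from zero. So no bound tending to zero can ignore the size of $S$.
\end{rem}

We first reduce the problem to a short block of dates. A \emph{pattern} of length $k$ is a choice of scaled weights for $k$ consecutive dates, those of the first date being constants. The law of the sales in such a block does not depend on what came before. For two patterns $\pa,\pb$, let $\Delta(\pa,\pb)$ be the expected total absolute error of the forecasts of $\pb$ minus that of $\pa$, when the block follows $\pa$. Put
\[
J=\Delta(\pa,\pb)+\Delta(\pb,\pa),\qquad I=\KL(\Pro_\pa\|\Pro_\pb)+\KL(\Pro_\pb\|\Pro_\pa),\qquad \eta=\frac L{60n}.
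\]

\begin{lem}\label{lem:red}
Let $M\ge2$ and $\delta\le1/8$. Suppose that two patterns of length $k\le n/L$ satisfy $J>0$ and $I\le10k\eta$. Then there is a class $S$, with $|S|\le M$, on which every estimator satisfies $\max_{\phi^*}\Pro[\Ex(\widehat\phi)\ge J/(64k)]>\delta$.
\end{lem}

\begin{proof}
As $L>4$, there is room for $n_0=\lfloor n/(2k)\rfloor\ge n/(4k)$ pairs of blocks. Given $1\le q\le n_0$, form $q$ groups of $r=\lfloor n_0/q\rfloor$ pairs, so that $qr\ge n/(8k)$. For $\sigma\in\{0,1\}^q$, let $\phi_\sigma$ use $(\pa,\pb)$ on each pair of group $j$ if $\sigma_j=0$, and $(\pb,\pa)$ if $\sigma_j=1$. Unused dates have zero weights. The blocks are independent. If $\phi^*=\phi_\sigma$, then
\[
\Ex(\phi_{\sigma'})=\frac{rJ}n\,\#\{j:\sigma'_j\ne\sigma_j\},
\]
and two laws that differ in one group have divergence $rI\le L/(12q)$. It suffices to show that at least $q/8$ groups are wrong with probability greater than $\delta$.

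If $\log(5M)\ge L/2$, take $q=\min(\lfloor\log_2M\rfloor,n_0)$. When $q=n_0$, we have $rI=I\le1/6$. Otherwise $\log(5M)\le\log10+q\log2\le3q$, so $rI\le1/2$. By Pinsker's inequality, neighboring laws are within total variation distance $1/2$. For uniform $\sigma$, the fraction of wrong groups thus has mean at least $1/4$. It is then at least $1/8$ with probability at least $1/7>\delta$.

Otherwise $\log(1/\delta)>L/2$, and we take $q=1$. By the Bretagnolle--Huber inequality \cite[Theorem 2.2]{T}, one of the two error probabilities is at least $e^{-rI}/4\ge\delta^{1/6}/4>\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:low}]
We use the bound $\KL(p_u\|p_v)\le(u-v)^2/v$ and the constant $c_0$ of Lemma \ref{lem:abs}(c). Let $A\ge2$ be a large constant depending only on $\tau$.

\medskip\noindent\textbf{Case $D\Lambda\le AB$.}
Take $k=1$ and a single active product, with intensity $v_\pa=B/4$ under $\pa$ and $v_\pb=v_\pa+\sqrt{\eta v_\pa}<B$ under $\pb$. Then $I\le2\eta$. By \eqref{eq:slope} and the identity $\partial_vF_v(u)=-p_v(\lfloor u\rfloor)$,
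\[
J=2\int_{v_\pa}^{v_\pb}\!\!\int_{v_\pa}^{v_\pb}p_v(\lfloor u\rfloor)\,dv\,du\ge\frac{2c_0\eta v_\pa}{\sqrt B}=\frac{c_0}2\,\eta\sqrt B .
\]
Here Lemma \ref{lem:abs}(c) applies because $|\lfloor u\rfloor-v|\le\sqrt v+1\le3\sqrt v$. Lemma \ref{lem:red} gives the result, since $B+D\Lambda\le(1+A)B$.

\medskip\noindent\textbf{Case $D\Lambda>AB$.}
Now $\Lambda>A$ and $D>B/\Lambda$, and both $B$ and $n/L$ are at least $e^\Lambda-e$. Put
\[
\mu=\Big\lfloor\frac B4\Big\rfloor,\quad N=\Big\lfloor\frac D4\Big\rfloor,\quad m=\Big\lfloor\frac\Lambda{4\log(6/\tau)}\Big\rfloor,\quad\gamma=\sqrt{m\eta},\quad\varepsilon=\sqrt{\frac\eta N},
\]
and $y_j=6(\tau/6)^j\sqrt\mu$. For $A$ large we have $\mu\ge B/8$, $N\ge D/8$, $m\ge1$, $m+1\le n/L$, $\gamma\le1$ and $\varepsilon\le1/2$. Moreover $y_m\ge2e^{-\Lambda/4}\sqrt B$, while
\[
2B\varepsilon\le2\sqrt{8B\Lambda\eta}\le2\sqrt B\,\sqrt{\Lambda/(e^\Lambda-e)} .
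\]
So, again for $A$ large,
\begin{equation}\label{eq:ym}
y_m\ge\max(5,\,2B\varepsilon).
\end{equation}

\emph{The patterns.} They have length $k=m+1$ and use $2N+1\le d$ products. Product $1$ serves as a memory, and $\xi_j$ denotes its sales at date $j$. At date $1$ it is the only active product. Its intensity is $\mu$ under $\pa$ and $\mu+\gamma\sqrt\mu$ under $\pb$. At date $j+1$, for $1\le j\le m$, its scaled weight in both patterns is $V_j$, where
\[
V_1=\tau(\xi_1-\mu)_+,\qquad V_j=\tau\xi_j\quad(j\ge2).
\]
At these dates the other $2N$ products have constant scaled weights. Let $v_*=B/(B-2N)\in[1,2]$. Under $\pa$ they all equal $v_*$. Under $\pb$, half equal $(1+\varepsilon)v_*$ and half equal $(1-\varepsilon)v_*$. Since $B+2Nv_*=Bv_*$, their intensities are $\zeta(V_j)$ under $\pa$ and $(1\pm\varepsilon)\zeta(V_j)$ under $\pb$, where
\[
\zeta(v)=\frac{Bv_*}{Bv_*+v}\le1 .
\]
The intensity of product $1$ is $BV_j/(Bv_*+V_j)$ in both patterns. By the chain rule, each of the two divergences is at most $\gamma^2+m\cdot2N\cdot2\varepsilon^2=5m\eta$. Thus $I\le10k\eta$.

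\emph{Reduction of $J$ to the memory.} Let $G$ be the function of Lemma \ref{lem:abs}, and let $\Gamma_t=\sum_i\big(G(\lambda^\pb_{i,t})-G(\lambda^\pa_{i,t})\big)$, evaluated at the previous sales. The remainder in Lemma \ref{lem:abs}(a) is nonnegative, so $J\ge\sum_t(\E_\pa\Gamma_t-\E_\pb\Gamma_t)$. The term $t=1$ vanishes because $\Gamma_1$ is constant. For $j\ge1$ and $\zeta=\zeta(V_j)$,
\[
\Gamma_{j+1}=N\big[G((1+\varepsilon)\zeta)+G((1-\varepsilon)\zeta)-2G(\zeta)\big].
\]
By Lemma \ref{lem:abs}(b), this is within $2N\varepsilon^2=2\eta$ of $\frac{2N}e\chi(V_j)$, where $\chi(v)=((1+\varepsilon)\zeta(v)-1)_+$. Therefore
\begin{equation}\label{eq:J}
J\ge\frac{2N}e\sum_{j=1}^m\big(\E_\pa\chi(V_j)-\E_\pb\chi(V_j)\big)-4m\eta .
\end{equation}
The function $\chi$ is nonincreasing, $\chi(0)=\varepsilon$, and $\chi(v)=0$ for $v\ge2B\varepsilon$.

\emph{The memory lasts $m$ steps.} Let $u_j(z)=\E[\chi(V_j)\mid\xi_1=z]$, which is the same for both patterns. Driving two copies of product $1$ with the same Poisson processes shows that $u_j$ is nonincreasing. If $z\le\mu$, every $V_j$ vanishes, so $u_j(z)=\varepsilon$.

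Let now $z\ge\mu+\sqrt\mu$, so that $V_1\ge y_1$. If $V_j\ge y_j$, the intensity of $\xi_{j+1}$ is at least $By_j/(2B+y_j)\ge y_j/3$. By Chebyshev's inequality, the event $\xi_{j+1}<y_j/6$, which is the event $V_{j+1}<y_{j+1}$, then has conditional probability at most $12/y_j$. By \eqref{eq:ym}, $\sum_{j<m}12/y_j\le12/(5y_m)<1/2$. So with probability at least $1/2$ we have $V_j\ge y_m\ge2B\varepsilon$ for all $j\le m$. Hence $u_j(z)\le\varepsilon/2$.

For $\mu\le v\le\mu+\sqrt\mu$, it follows that
\[
-\frac{d}{dv}\E u_j(N_v)=\sum_zp_v(z)\big(u_j(z)-u_j(z+1)\big)\ge\frac{c_0}{\sqrt{2\mu}}\cdot\frac\varepsilon2 .
\]
Indeed all terms are nonnegative, and Lemma \ref{lem:abs}(c) applies to those with $\mu\le z<\mu+\lceil\sqrt\mu\rceil$. Integrating from $\mu$ to $\mu+\gamma\sqrt\mu$ gives $\E_\pa\chi(V_j)-\E_\pb\chi(V_j)\ge c_0\gamma\varepsilon/3$.

\emph{End of the proof.} Since $N\gamma\varepsilon=\eta\sqrt{Nm}$, inequality \eqref{eq:J} becomes
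\[
J\ge m\eta\Big(\frac{2c_0}{3e}\sqrt{Nm}-4\Big).
\]
For $A$ large this is at least $c'(\tau)\,k\eta\sqrt{D\Lambda}$ with $c'(\tau)>0$. As $B+D\Lambda\le2D\Lambda$, Lemma \ref{lem:red} gives the result.
\end{proof}

\subsection{Estimators with a single loss}

For the estimator analyzed in \cite{G}, the factor $dB$ can be lowered to $\sqrt B$, but the rate in $n$ cannot be improved.

\begin{theorem}\label{th:slow}
(a) Under (A1)--(A3) and $L\le n$, with probability at least $1-\delta$, every minimizer $\widehat\phi$ of $R_n$ satisfies $\Ex(\widehat\phi)\le23K\sqrt{BL/n}$.

(b) There is an absolute constant $c>0$ such that, for all $n,d,B\ge1$ and for each of the criteria $R_n$ and $\Lik$, there is a model satisfying (A1) and (A2) with $|S|=2$ in which the minimizer has $\Ex(\widehat\phi)\ge c\sqrt{D/n}$ with probability at least $c$.
\end{theorem}

\begin{proof}
(a) Fix $\phi\in S_0$ and use the notation of the proof of Theorem \ref{th:up}. Lemma \ref{lem:pos}(a) gives $n\Ex(\phi)-\sum_te_t(X_t)\le12K\sqrt{nBL}$ with probability at least $1-e^{-L}$. Each $z_t$ is a bounded $2$-Lipschitz function of $X_{t+1}$. Lemma \ref{lem:poi}(b) and the same optimization give $\sum_t(e_t(X_t)-z_t)\le6\sqrt{nBL}$ with the same probability. Take a union bound over $S_0$. Passing from $S_0$ to $S$ adds at most $8\le5\sqrt{nBL}$.

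(b) Use $N=\lfloor D\rfloor$ active products with a common constant intensity, so that there are $nN$ independent counts.

For $R_n$, let $\varepsilon=1/(12\sqrt{nN})$. The true intensity $v<0.7$ is defined by $e^{-v}=1/2+\varepsilon$, and the other candidate is $0.9$. On one count, the loss of the second minus that of the first is $0.9-v$ if the count is zero, and $-(0.9-v)$ otherwise. The wrong candidate thus has excess risk $2\varepsilon N(0.9-v)\ge\sqrt{N/n}/30$. It is selected when zeros are a strict minority. For fair coins this has probability at least $1/4$. By Pinsker's inequality, the bias lowers it by at most $\sqrt{2nN\varepsilon^2}<1/8$.

For $\Lik$, let $\varepsilon=1/(4\sqrt{nN})$. The true intensity is $1/4$ and the other candidate is $1/4+\varepsilon$, with excess risk $(2e^{-1/4}-1)N\varepsilon$. The total count $T$ is Poisson with mean $w=nN/4$, and the wrong candidate is selected when $T\log(1+4\varepsilon)>4\varepsilon w$. This holds when $T\ge(1+4\varepsilon)w=w+\sqrt w/2$. The interval $[w+\sqrt w/2,\,w+3\sqrt w]$ contains at least $\sqrt w$ integers, so it has probability at least $c_0$ by Lemma \ref{lem:abs}(c).
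\end{proof}

\subsection{Sharpness of the contraction condition}

For $d=1$ and fixed $M$ and $\delta$, the bound of Theorem \ref{th:up} has order $\sqrt B/n$. This fails as soon as $\rho=1$.

\begin{prop}\label{prop:crit}
There are $c,B_0>0$ such that, for $B\ge B_0$ and $n\ge\sqrt B$, there is a model with $d=1$, $\tau=\tau_s=1$ and $|S|=2$ in which every estimator with values in $S$ satisfies $\max_{\phi^*}\Pro[\Ex(\widehat\phi)\ge cB/n]\ge1/10$.
\end{prop}

\begin{proof}
Let $\mu=\lfloor B/4\rfloor$ and $m=\lfloor\sqrt B/16\rfloor$. Both patterns have length $m+1$ and intensity $\mu$ at date $1$. Afterwards $\pb$ has zero weights, while $\pa$ has scaled weight $V_j$ at date $j+1$, with $V_1=(\xi_1-\mu)_+$ and $V_j=\xi_j$ for $j\ge2$.

Under $\pa$, we have $\E V_1=\mu p_\mu(\mu)\ge\sqrt\mu/e\ge\sqrt B/8$ and $\E V_1^2\le B/4$. Given $V_j$, the variable $V_{j+1}$ is Poisson with mean $\ell_j=BV_j/(B+V_j)\in[V_j-V_j^2/B,\,V_j]$. Hence $\E V_j\le\sqrt B/2$ and $\E V_{j+1}^2\le\E V_j^2+\sqrt B/2$. For $j\le m$ this gives $\E V_j^2\le B$, and then $\E\ell_j=\E V_{j+1}\ge\sqrt B/8-j\ge\sqrt B/16$. Forecasting $0$ in place of $\ell_j$ costs at least $\ell_j-\sqrt{\ell_j}\ge(\ell_j-1)/2$. Also $\Delta(\pb,\pa)\ge0$, since $\pb$ makes no error after date $1$ under its own law. So $J\ge m(\sqrt B/16-1)/2\ge cB$.

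Let $S$ consist of $(\pa,\pb)$ and $(\pb,\pa)$, followed by zero weights. A wrong choice has excess risk $J/n$. By \eqref{eq:BE}, for $B$ large, both blocks start with $\xi_1\le\mu$ with probability at least $1/5$. All other sales are then zero, and the two laws coincide on this event. The two error probabilities thus add up to at least $1/5$.
\end{proof}

\section{Implementation of the estimator}
\label{sec:Imp}

\subsection{Empirical risk minimization without tuning}

The value $\kappa_0$ depends on $\rho$. It can be avoided by minimizing $R_n$ over
\[
\widehat S=\Big\{\phi\in S:\ \Lik(\phi)\le\inf_S\Lik+9L/n\Big\}.
\]
On the event used in the proof of Theorem \ref{th:up}, inequalities \eqref{eq:d3} and \eqref{eq:net} show that $\phi^*\in\widehat S$. By \eqref{eq:main}, any minimizer of $R_n$ over $\widehat S$ then has excess risk at most $20\kappa_0L/n$.

\subsection{Concurrent neural networks}

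The networks of \cite{G} end with a SoftPlus unit, so that $\phi_\beta=\log(1+e^{u_\beta})$. Let $\beta$ range over a subset of $[-1,1]^q$ on which (A2) holds. Suppose that $|u_\beta-u_{\beta'}|\le C\max_j|\beta_j-\beta'_j|$ uniformly in the input. This is true, for some $C$, for a ReLU network of fixed architecture whose inputs are clipped to a bounded set.

The map $u\mapsto\log\log(1+e^u)$ is $1$-Lipschitz. Cutting the cube into cells of side at most $1/(CnB)$ thus gives (A3) with $M=\lceil2CnB\rceil^q$. For fixed $\rho$ and any number of products, the excess risk of the two-loss network is therefore
\[
\mathcal O\Big(\sqrt{B\log(e+B)}\ \frac{q\log\lceil2CnB\rceil+\log(5/\delta)}n\Big),
\]
plus the optimization error.

\section{Conclusion}

In the concurrent model, the minimax excess risk over the true weight function has order $\frac Ln\sqrt{B+D\Lambda}$ under the condition $\tau_s\tau<1$, and this threshold is exact. A weighted sum of the absolute and Poisson losses attains the rate, and neither loss does alone.

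The setting is that of \cite{G}: the model is well specified, the estimator belongs to $S$, and it is compared with $\phi^*$. Other forecasts, such as conditional medians, can have a smaller absolute error than $\phi^*$, and we claim no fast rate relative to them. The optimal dependence on $1-\rho$ remains open, and we have not tested the estimator on sales data.

\section{Appendix}

\subsection{Lipschitz functions of Poisson vectors}

Parts (a) and (b) below are classical; see \cite{BL,Wu}. Let $\nabla_ig(y)$ be the increment of $g$ when $y_i$ increases by one.

\begin{lem}\label{lem:poi}
Let $Y$ have independent Poisson coordinates with means $\lambda_i$, where $\|\lambda\|\le B$ and $B\ge1$. Let $g$ be bounded and $\ell$-Lipschitz, and write $g$ for $g(Y)$.
\begin{enumerate}
\item[(a)] $\Var\,g\le\sum_i\lambda_i\E(\nabla_ig)^2$.
\item[(b)] $\log\E e^{u(g-\E g)}\le Bu^2\ell^2$ if $|u|\ell\le1$.
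\item[(c)] If $g\ge0$, then $\log\E e^{-ug}\le-u(1-3u\ell\sqrt B)\,\E g$ for all $u\ge0$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $(Y_r)_{r\in[0,1]}$ be a vector of independent Poisson processes with rates $\lambda_i$, and let $g_r(y)=\E g(y+Y_1-Y_r)$. For smooth $\Phi$, the forward and backward equations give
\[
\frac d{dr}\E\Phi(g_r(Y_r))=\sum_i\lambda_i\,\E\big[\Phi(g_r+\nabla_ig_r)-\Phi(g_r)-\Phi'(g_r)\nabla_ig_r\big](Y_r).
\]
The choice $\Phi(z)=z^2$ and Jensen's inequality give (a). For $\Phi(z)=e^{uz}$, the bound $e^z-1-z\le z^2$ on $[-1,1]$ shows that the right side is at most $Bu^2\ell^2\,\E\Phi(g_r(Y_r))$. This gives (b).

For (c), we may assume $\ell=1$ and $3u\sqrt B<1$. If $\E g\ge\sqrt B$, then (b) gives $\log\E e^{-ug}\le-u\E g+u^2\sqrt B\,\E g$. Otherwise let $v=(g-2\sqrt B)_+$. By Markov's inequality $\Pro[v>0]\le1/2$, so $(\E v)^2\le\E v^2/2$ and $\E v^2\le2\Var\,v$. The increments $\nabla_iv$ vanish unless $g>2\sqrt B-1\ge\sqrt B$. By (a),
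\[
\E v^2\le2B\,\Pro[g>\sqrt B]\le2\sqrt B\,\E g .
\]
As $g^2\le v^2+4\sqrt B\,g$, we obtain $\E g^2\le6\sqrt B\,\E g$. The claim follows from $e^{-z}\le1-z+z^2/2$ for $z\ge0$.
\end{proof}

\subsection{Absolute error for the Poisson distribution}

\begin{lem}\label{lem:abs}
Let $G(a)=\int_0^a(2F_u(u)-1)\,du$.
\begin{enumerate}
\item[(a)] For $a,v\in[0,B]$, we have $\E|N_v-a|-\E|N_v-v|=G(a)-G(v)+r(v,a)$, with
\[
|G(a)-G(v)|\le4|\sqrt a-\sqrt v|,\qquad0\le r(v,a)\le4\sqrt B\,(\sqrt a-\sqrt v)^2 .
\]
\item[(b)] On $[0,2)$, the function $G(a)-\frac2e(a-1)_+$ has a $2$-Lipschitz derivative.
\item[(c)] If $v\ge1/4$, $j\in\N$ and $|j-v|\le3\sqrt v$, then $p_v(j)\ge c_0/\sqrt v$, where $c_0=e^{-11}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Differentiating in $a$ gives
\begin{equation}\label{eq:slope}
\E|N_v-a|-\E|N_v-v|=\int_v^a(2F_v(u)-1)\,du .
\end{equation}
So $r(v,a)=2\int_v^a(F_v(u)-F_u(u))\,du$. This is nonnegative for both orders of $a$ and $v$, because $F_v(u)$ decreases in $v$. Also $|F_v(u)-F_u(u)|\le H(p_v,p_u)\le|\sqrt v-\sqrt u|$. Hence $r(v,a)\le2|a-v|\,|\sqrt a-\sqrt v|$, which gives the stated bound.

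The Berry--Esseen inequality holds with constant $1$ \cite{KS}: the distribution function of a standardized sum of $j$ independent copies of $\xi$ is within $j\E|\xi-\E\xi|^3/(j\Var\,\xi)^{3/2}$ of the normal one. Take $\xi=N_{u/j}$ and let $j\to\infty$. The numerator tends to $u$, so
\begin{equation}\label{eq:BE}
|F_u(u)-1/2|\le u^{-1/2}.
\end{equation}
Integrating gives the bound on $G$.

(b) The derivative of this function is $2e^{-a}-1$ on $[0,1]$ and $2(1+a)e^{-a}-1-2/e$ on $[1,2)$. The two expressions agree at $1$, and each is $2$-Lipschitz.

(c) Use $j!\le e\sqrt{\max(j,1)}\,(j/e)^j$, the bound $j\log(j/v)-j+v\le(j-v)^2/v\le9$, and $\max(j,1)\le7v$. They give $p_v(j)\ge e^{-10}/\sqrt{7v}$.
\end{proof}

\subsection{Contraction in Hellinger distance}

The following is a weak form of a known contraction property \cite{DLM}.

\begin{lem}\label{lem:dob}
Let $P$ be a Markov kernel on a countable set whose rows are within total variation distance $\alpha$ of each other. Then $H^2(\nu P,\mu P)\le4\alpha H^2(\nu,\mu)$.
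\end{lem}

\begin{proof}
Let $T=\sum(\nu-\mu)^2/(\nu+\mu)$, which lies between $H^2(\nu,\mu)$ and $2H^2(\nu,\mu)$. Let $T'$ be the same quantity for $\nu P$ and $\mu P$. Put $\pi=(\nu+\mu)/2$ and $u=(\nu P-\mu P)/(\nu P+\mu P)$, with $0/0=0$. By Cauchy--Schwarz,
\[
(Pu(x)-Pu(x'))^2\le2\alpha\big(Pu^2(x)+Pu^2(x')\big),
\]
so $\Var_\pi(Pu)\le2\alpha\,\pi Pu^2=\alpha T'$. Then $T'=(\nu-\mu)Pu\le\sqrt{2T\,\Var_\pi(Pu)}\le\sqrt{2\alpha TT'}$. Thus $T'\le2\alpha T$, which proves the claim.
\end{proof}

\end{document}
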